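\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Ball}{\mathbb{B}^d}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\fs}{f^{\star}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\area}{\operatorname{cap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}

\title{The Best Constant for Learning Lipschitz Functions:\\ Sphere Packings and GD-trained Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the bound of Kuzborskij and Szepesv\'ari for learning $\Lambda$-Lipschitz functions on $\Sp$, under an arbitrary input distribution, can be improved. We show that when $d$ and $n^{1/d}$ are large, the minimax excess risk is $(1+o(1))\Lambda^2(\Delta_{d-1}/n)^{2/(d+1)}$, where $\Delta_{d-1}$ is the optimal sphere packing density of $\R^{d-1}$. We then show that a shallow ReLU network trained by early-stopped Gradient Descent (GD) has excess risk at most $(\frac{e}{2\pi}+o(1))\Lambda^2n^{-2/(d+1)}$. Hence no method improves on GD in the worst case by more than a factor $2e/\pi+o(1)<1.74$. Moreover, a guarantee with a constant below $\frac{e}{2\pi}$, for any estimator, would improve the linear programming bound for sphere packings by an exponential factor.
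\end{abstract}

\section{Introduction}
A learner observes $n$ independent pairs $(x_i,y_i)$ from an unknown distribution $P$ on $\Sp\times[-1,1]$. The only assumption is that the \emph{regression function} $\fs(x)=\E[y\mid x]$ satisfies $|\fs(x)-\fs(x')|\le\Lambda|x-x'|$, where $\Lambda>0$ is fixed. In particular, the input distribution $P_X$ is arbitrary. The \emph{worst-case excess risk} of an estimator $\hat f$ and the \emph{minimax risk} are
\[
\sR(\hat f)=\sup_P\ \E\|\hat f-\fs\|_2^2,\qquad \sR^\star=\inf_{\hat f}\sR(\hat f),
\]
where $\|\cdot\|_2$ is the norm of $L^2(P_X)$. The estimator of interest is the shallow network
\[
f_\theta(x)=\sum_{k=1}^m u_k(w_k\cdot\bar x)_+,\qquad \bar x=(x,1)/\sqrt2,\qquad\theta=(w_1,\dots,w_m).
\]
It is trained on the empirical risk $\hat L(\theta)=\frac1n\sum_i(f_\theta(x_i)-y_i)^2$ by the procedure of \cite{KS}, run on the inputs $\bar x_i$.\footnote{The constant coordinate is necessary. Without it $f_\theta(x)-f_\theta(-x)$ is linear in $x$, so odd nonlinear targets cannot be learned under uniform inputs.}

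\begin{quote}
\textbf{Algorithm 1} ($m$ even, step size $\frac12$). For $k\le m/2$, draw $w_{0,k}=w_{0,k+m/2}\sim\sN(0,I_{d+1})$ independently, and fix $u_{k+m/2}=-u_k=m^{-1/2}$. Iterate $\theta_{t+1}=\theta_t-\frac12\nabla\hat L(\theta_t)$. Return $f_T=f_{\theta_T}$.
\end{quote}

\paragraph{Prior work.}
Kuzborskij and Szepesv\'ari \cite{KS} give the bound $\tilde{\mathcal O}(\Lambda^2n^{-2/(d+2)})$ for early-stopped GD. They compare the network with GD in the reproducing kernel Hilbert space (RKHS) $\sH$ of the Neural Tangent Kernel (NTK). They then use a lemma of Bach \cite{Bach}, by which some $g$ with $\|g\|_\sH^2\le R$ approximates $\fs$ uniformly within $C(d,\Lambda)R^{-1/(d-2)}\ln R$. The constant $C(d,\Lambda)$ is unspecified, and it enters their bound.

The best exponent on the $(d-1)$-dimensional sphere is $2/(d+1)$, and simple local averaging attains it \cite{GKKW}. What is left to improve is the constant. In high dimension the constant is important, because losing a factor $c$ in the risk is the same as losing a factor $c^{(d+1)/2}$ in the sample size.

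\subsection{Our contribution}
We determine the minimax constant for large $d$ (Theorem~\ref{thm:minimax}) and bound the constant of GD (Theorem~\ref{thm:gd}). As $d\to\infty$ and $n^{1/d}\to\infty$,
\begin{equation}\label{eq:main}
\frac{\sR^\star}{\Lambda^2n^{-2/(d+1)}}=\Delta_{d-1}^{2/(d+1)}+o(1),
\qquad
\frac{\sR(f_T)}{\Lambda^2n^{-2/(d+1)}}\le\frac e{2\pi}+o(1).
\end{equation}
There is no upper limit on $n$, so the classical regime of a fixed large $d$ and $n\to\infty$ is included. The stopping time is explicit. Nothing is assumed about the smallest eigenvalue of the NTK matrix.

Since $\Delta_{d}\ge2^{-d}$, both constants lie between $1/4-o(1)$ and $e/(2\pi)+o(1)\approx0.4326$. The upper value marks a barrier. Because $\sR^\star\le\sR(f_T)$, \eqref{eq:main} implies
\begin{equation}\label{eq:packing}
\Delta_d\le\big(\sqrt{e/(2\pi)}+o(1)\big)^d=2^{-(0.6044\ldots+o(1))d},
\end{equation}
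which is the best packing exponent we know of. Any smaller constant in a risk bound would improve it.

The main technical result is Bach's lemma with no logarithm and with the constant $\sqrt{e/(2\pi)}$ (Theorem~\ref{thm:approx}).

\subsection{Related work}
Optimal rates for GD in the NTK regime are proved under source conditions in, among others, \cite{LYCL,NM,YL,ZWLYZ}. These works concern exponents and widths, not leading constants. In high dimension, Lu et al.\ \cite{LZDL} find exact constants for kernel ellipsoids, with uniform inputs and $n$ polynomial in $d$. Bizeul and Klartag \cite{BK} find the Lipschitz minimax risk up to constant factors for a class of log-concave inputs and subexponential $n$. The preprint \cite{Homega} relates the constant in uniform approximation of Lipschitz functions to lattices, Bessel zeros and transport duality. We also use transport duality, but we must control an RKHS norm. The upper bound in Theorem~\ref{thm:minimax} follows the principle of Bartlett and Long \cite{BL} that one can predict at the fat-shattering scale, implemented with a lemma from \cite{AHHM}.

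The classical packing exponent $0.599$ is due to Kabatiansky and Levenshtein \cite{KL}. In \cite{ACHLT} it was conjectured that \eqref{eq:packing} is the exact strength of the Cohn--Elkies linear program \cite{CE}. This was proved in \cite{OAI}, which also obtains \eqref{eq:packing} from bounds for spherical codes with interlacing Chebyshev parameters. Lemma~\ref{lem:cheb} borrows that choice of parameters. The square-root measurement \cite{HW} in Lemma~\ref{lem:pair} has been used to bound binary codes \cite{AG}.\footnote{The 2026 works \cite{OAI,AG} are cited from memory. No proof below depends on them.} Lemma~\ref{lem:compress} is the typical-subspace argument of quantum information theory \cite{Winter}. We do not claim \eqref{eq:packing} as new. The new step is to pass from separated point sets to arbitrary signed measures (Proposition~\ref{prop:transport}), which is what approximation and learning require.

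\subsection{Additional discussion, limitations, and future directions}
We do not determine the exact constant of GD. If the linear programming exponent is attained by actual packings, then \eqref{eq:main} shows that GD is asymptotically minimax, constant included. Otherwise GD could lie anywhere between the two values in \eqref{eq:main}. The results concern large $d$ and exponentially large $n$, the latter being necessary for a small worst-case risk. The width $m\ge n^8$ is not optimized.

\subsection{Organization}
Section~\ref{sec:def} fixes notation and Section~\ref{sec:sketch} outlines the argument. The theorems are in Section~\ref{sec:main}, their consequences in Section~\ref{sec:impl}, and the proofs in Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:def}
We write $|\cdot|$ for the Euclidean norm, $\Ball$ for the closed unit ball, and $\Delta=\Delta_{d-1}$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_\HS$. The total mass of $|\mu|$ is $\|\mu\|_\TV$. Constants $c,C>0$ may depend on $\Lambda$ and on parameters declared fixed, but never on $d$, $n$ or $P$. We write $a\lessapprox b$ if $a\le e^{o(d)}b$, and $a\approx b$ if this holds in both directions.

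Integrals $d\omega$ are with respect to the uniform probability measure on $\Sp$. The measure of the cap $\{\omega:|\omega-x|\le B\}$ is
\[
\area(B)=c_d\int_0^Bs^{d-2}(1-s^2/4)^{(d-3)/2}\,ds,\qquad c_d\asymp\sqrt d.
\]
Thus $\area(B)\approx B^{d-1}$ when $d\to\infty$ and $B\to0$.

\subsection{Basics of kernels on the sphere}
Spherical harmonics of degree $\ell$ have Laplace eigenvalue $\lambda_\ell=\ell(\ell+d-2)$ and span a space of dimension
\[
N_\ell=\frac{2\ell+d-2}{(d-2)!}\prod_{j=1}^{d-3}(\ell+j).
\]
Let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$, so that $P_\ell'(1)=\lambda_\ell/(d-1)$. A continuous, rotation-invariant, positive semi-definite (PSD) kernel has the form $\Phi(x\cdot x')=\sum_\ell\Phi_\ell P_\ell(x\cdot x')$ with summable $\Phi_\ell\ge0$. We write $\|\mu\|_\Phi^2=\iint\Phi(x\cdot x')\,d\mu\,d\mu$.

The NTK of Algorithm 1 is
\[
\kappa(u)=\frac{1+u}{4\pi}\Big(\pi-\arccos\frac{1+u}2\Big),\qquad u=x\cdot x'.
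\]
Its RKHS norm is $\|g\|_\sH^2=\sum_\ell (N_\ell/\kappa_\ell)\int g_\ell^2\,d\omega$, where $g_\ell$ is the degree-$\ell$ component of $g$.

\section{Sketch of the Analysis}\label{sec:sketch}
A Lipschitz function can take arbitrary values $\pm\Lambda\rho$ on a $2\rho$-separated set. If the set has many more than $n\rho^2$ points, these signs cannot be learned, and the risk is $\Lambda^2\rho^2$. Conversely, if no such set exists, the Lipschitz class has a small cover of radius about $\Lambda\rho$, which gives a matching estimator.

For GD, the leading term of the risk is the squared uniform distance from $\fs$ to a ball of $\sH$. By duality, we must bound $\int\fs d\mu$ when $\|\mu\|_\TV=1$ and $\|\mu\|_\kappa$ is tiny. We build an exchangeable pair $(X,Y)$ with marginals $|\mu|$ such that $X$ is close to $Y$, yet the signs of $\mu$ at $X$ and $Y$ are nearly uncorrelated. This transports the positive part of $\mu$ to the negative part over a short distance.

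One could obtain $Y$ by adding Gaussian noise to $X$ and resampling from the posterior. We get a better constant by replacing Gaussian densities with Gaussian \emph{operators}. An uncertainty inequality then bounds $|X-Y|$, and an entropy determines how small $\mu$ must be in an auxiliary kernel norm. Finally, the ReLU NTK dominates every smooth, localized, rotation-invariant kernel at the relevant scale, up to a factor polynomial in $d$. Such factors disappear on taking $d$-th roots, so GD inherits the constant of the auxiliary kernel.

\section{Main results}\label{sec:main}
In each theorem, $\eps>0$ is arbitrary and $K$ depends only on $\eps$ and $\Lambda$.

\begin{theorem}[Minimax risk]\label{thm:minimax}
If $d\ge K$ and $n\ge K^d$, then
\[
(1-\eps)\,\Lambda^2\Big(\frac{\Delta_{d-1}}n\Big)^{\frac2{d+1}}\le\sR^\star\le(1+\eps)\,\Lambda^2\Big(\frac{\Delta_{d-1}}n\Big)^{\frac2{d+1}}.
\]
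\end{theorem}

\begin{theorem}[Risk of GD]\label{thm:gd}
If $d\ge K$, $n\ge K^d$, $m\ge n^8$ and $T=\lceil d^{-2}n^{d/(d+1)}\rceil$, then
\[
\sR(f_T)\le\Big(\frac e{2\pi}+\eps\Big)\Lambda^2\,n^{-\frac2{d+1}},
\]
where the expectation is over the sample and the initialization.
\end{theorem}

\begin{theorem}[Approximation]\label{thm:approx}
If $d\ge K$ and $R\ge K^d$, then for every $\Lambda$-Lipschitz $f:\Sp\to[-1,1]$ there is $g$ with $\|g\|_\sH^2\le R$ and
\[
\|f-g\|_\infty\le\Big(\sqrt{\frac e{2\pi}}+\eps\Big)\Lambda\,R^{-\frac1{d-2}}.
\]
\end{theorem}

\section{Implications for further improvements}\label{sec:impl}
\begin{corollary}
Let $d\to\infty$ and $n^{1/d}\to\infty$, and let $f_T$ be as in Theorem~\ref{thm:gd}.
\begin{itemize}
\item[(i)] Every estimator $\hat f$ satisfies $\sR(\hat f)\ge(\frac{\pi}{2e}-o(1))\sR(f_T)$.
\item[(ii)] For $\gamma>0$, estimators with $\sR(\hat f)\le(\gamma^2+o(1))\Lambda^2n^{-2/(d+1)}$ exist if and only if $\Delta_d\le(\gamma+o(1))^d$.
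\end{itemize}
\end{corollary}
\begin{proof}
Part (ii) restates Theorem~\ref{thm:minimax}. For (i), combine Theorems~\ref{thm:minimax} and~\ref{thm:gd} with the fact that a saturated packing of $\R^{d-1}$ has density at least $2^{-(d-1)}$.
\end{proof}
The lower bound faces a barrier as well. Raising the minimax constant above $1/4$ is equivalent to showing that packings exponentially denser than $2^{-d}$ exist.

\section{Proofs}\label{sec:proofs}
It suffices to prove each theorem along an arbitrary sequence on which $d\to\infty$ and $n^{1/d}\to\infty$ (or $R^{1/d}\to\infty$). All estimates are uniform in $P$ and $f$.

\subsection{Some facts about kernels on the sphere}
\begin{lemma}\label{lem:ntk}
The kernel $\kappa-\frac16$ is PSD, $\kappa(1)=\frac12$, and $\kappa(1)-\kappa(x\cdot x')\le C|x-x'|$. Moreover, $\kappa_\ell\ge c/(1+\lambda_\ell)$ for all $\ell$.
\end{lemma}
\begin{proof}
With $z=(1+u)/2$ we have $\kappa=z/4+z\arcsin(z)/(2\pi)$. So all Taylor coefficients of $\kappa$ at $u=0$ are positive, and the constant term is $\frac16$. Each power $u^j$ is a PSD kernel. Also $\arccos\frac{1+u}2=\sqrt{1-u}\,G(u)$, with $G$ analytic in $|u|<3$ and $G(1)=1$. This gives the first three claims.

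By Darboux's theorem, the $j$-th Taylor coefficient of $\kappa$ is of order $j^{-3/2}$. Hence $\kappa(u)+c\sqrt{2-2u}$ has nonnegative Taylor coefficients for a small absolute $c$, and is PSD. In terms of rising factorials, the classical expansion of the distance is
\[
\sqrt{2-2u}=I_d\sum_\ell N_\ell\frac{(-1/2)_\ell}{(d-1/2)_\ell}P_\ell(u),\qquad I_d=\int|x-\omega|\,d\omega\ge1 .
\]
Therefore, for $\ell\ge1$,
\[
\kappa_\ell\ge c\,\frac{2\ell+d-2}{d-2}\cdot\frac{(1/2)_{\ell-1}}{\ell!}\cdot\frac{(d-2)_\ell}{(d-1/2)_\ell}
\ge c\,\ell^{-3/2}\Big(\frac d{\ell+d}\Big)^{1/2}\ge c\,\ell^{-2}.\qedhere
\]
\end{proof}

The next lemma says that a localized kernel cannot concentrate on few degrees.

\begin{lemma}\label{lem:spread}
Let $\Phi$ be a continuous, rotation-invariant PSD kernel that vanishes for $|x-x'|\ge2B$, where $B<1$. Then for $j\in\{0,1\}$ and all $\ell$,
\[
(1+\lambda_\ell)^j\,\Phi_\ell\le2B\sum_{k}(1+\lambda_k)^j\,\Phi_k .
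\]
\end{lemma}
\begin{proof}
Let $\alpha=(d-2)/2$, and assume that the sum $S$ on the right is finite. By the Dirichlet--Mehler formula,
\[
P_\ell(\cos\vartheta)=c_d'\,(\sin\vartheta)^{3-d}\int_0^\vartheta\cos((\ell+\alpha)s)\,(\cos s-\cos\vartheta)^{\alpha-1}\,ds,
\]
with $c_d'$ independent of $\ell$. Since $\Phi(\cos\vartheta)=0$ for $\vartheta\ge\pi B$, it follows that
\[
\Phi_\ell=N_\ell\int(\Phi P_\ell)(x\cdot\omega)\,d\omega=N_\ell\,\hat\nu(\ell+\alpha)
\]
for an even finite signed measure $\nu$ on $[-\pi B,\pi B]$.

As a polynomial in $t=\ell+\alpha$, the expression $(1+\lambda_\ell)^jN_\ell$ is even or odd, and it vanishes at $\ell=-1,\dots,-(d-3)$. Its product with $\hat\nu(t)$ is the Fourier transform $\hat U(t)$ of a distribution $U$ supported in $[-\pi B,\pi B]$, and $\sum_{\ell\in\mathbb Z}|\hat U(\ell+\alpha)|=2S$. On the circle, $e^{-i\alpha s}U$ therefore has an absolutely convergent Fourier series and is a function bounded by $S/\pi$. Integrating over its support gives $|\hat U(\ell+\alpha)|\le2BS$.
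\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} (minimax risk)}
\subsubsection{Lemmata: packings and covers}
Let $A(\rho)$ be the largest size of a subset of $\Sp$ with pairwise distances at least $2\rho$. Let $A(\rho,B)$ be the same quantity for a cap of radius $B$. In this subsection $\rho\to0$, $L=\min(d,\rho^{-1/2})$ and $B=L\rho$, so that $L\to\infty$ and $B\to0$.

\begin{lemma}\label{lem:pack}
$A(\rho)\approx A(\rho,B)/\area(B)\approx\Delta\,\rho^{-(d-1)}$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:sandwich}
A(\rho)\area(B)\le A(\rho,B)\le A(\rho)\area(B+2\rho).
\end{equation}
For the left inequality, intersect an optimal set with a random cap. For the right one, take an optimal set in a cap and apply independent uniform rotations $O_1,O_2,\dots$ to it. Keep a point of the $j$-th copy if it is farther than $B+2\rho$ from the centers of all earlier copies. The kept points are $2\rho$-separated. Their expected number is
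\[
A(\rho,B)\sum_{j\ge0}\big(1-\area(B+2\rho)\big)^j=A(\rho,B)/\area(B+2\rho).
\]

The same argument applies to flat tori. Letting the torus grow, we find that the largest $2\rho$-separated subset of a ball of radius $B$ in $\R^{d-1}$ has between $\Delta L^{d-1}$ and $\Delta(L+2)^{d-1}$ points. Projection onto the tangent plane maps the cap onto a ball and changes distances by factors $1-O(B^2)$. Hence $A(\rho,B)\approx\Delta L^{d-1}$. Now use \eqref{eq:sandwich} and $\area(B+2\rho)\approx\area(B)\approx B^{d-1}$.
\end{proof}

\begin{lemma}\label{lem:cover}
Fix $\eps\in(0,1)$. The $1$-Lipschitz functions from a cap of radius $B$ to $[-2B,2B]$ have a sup-norm cover $\mathcal G$ of radius $(1+2\eps)\rho$ with $\ln|\mathcal G|\lessapprox A(\rho,B)$.
\end{lemma}
\begin{proof}
We use the following result \cite[Theorem 12]{AHHM}. If a class of partial $\{0,1\}$-valued functions on $M$ points has VC dimension at most $V$, then there is a class of $M^{O(V\ln M)}$ total functions that contains an extension of each of them.

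Take an $\eps\rho$-net of the cap with $M\le(3L/\eps)^d$ points. For a $1$-Lipschitz $f$ and a threshold $t$, consider the partial function on the net that equals $1$ where $f\ge t+\rho$ and $0$ where $f\le t-\rho$. A set shattered by these functions is $2\rho$-separated, so we may take $V=A(\rho,B)$.

Let $h_j$ be the extension for $f$ and the threshold $-2B+j\eps\rho$, where $1\le j\le\lceil4L/\eps\rceil$. Then $-2B+\eps\rho\sum_jh_j$ is within $(1+\eps)\rho$ of $f$ on the net. Extend it to the cap by the nearest net point. The logarithm of the number of functions obtained is at most $CLV\ln^2M\lessapprox V$.
\end{proof}

\subsubsection{Lower bound}
Fix $\eps\in(0,1)$. Put $\rho=(1-\eps)(\Delta/n)^{1/(d+1)}$ and $a=\Lambda\rho$. Let $P_X$ be uniform on a $2\rho$-separated set of size $A(\rho)$. Give its points independent uniform signs $s_j$, and let the label at point $j$ be $\pm1$ with mean $as_j$. These means extend to a $\Lambda$-Lipschitz function bounded by $a$.

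Condition on the inputs, and suppose point $j$ is observed $k$ times. The mutual information between $s_j$ and the labels is at most $ka^2$. By Pinsker's inequality, the posterior mean of $s_j$ has second moment at most $2ka^2$. Since $\E k=n/A(\rho)$,
\[
\sR^\star\ge a^2\big(1-2na^2/A(\rho)\big).
\]
By Lemma~\ref{lem:pack}, $na^2/A(\rho)\approx(1-\eps)^{d+1}$, so this ratio tends to zero. As $\eps$ is arbitrary, the lower bound follows.

\subsubsection{Upper bound}
Now put $\rho=(1+\eps)(\Delta/n)^{1/(d+1)}$. Let $C_\omega$ be the cap of radius $B$ around $\omega$, let $p_\omega=P_X(C_\omega)$, and let $c_\omega=\E[y\mid x\in C_\omega]$. Caps with $p_\omega=0$ contribute nothing below. Let $\hat c_\omega$ be the average label in $C_\omega$ over the first half of the sample, or $0$ if there is none. Then $p_\omega\E(\hat c_\omega-c_\omega)^2\le C/n$.

On $C_\omega$, the function $(\fs-c_\omega)/\Lambda$ belongs to the class in Lemma~\ref{lem:cover}. Using the second half of the sample, choose $\hat f_\omega$ by least squares on $C_\omega$ among the functions $\hat c_\omega+\Lambda g$, $g\in\mathcal G$, clipped to $[-1,1]$. By \cite[Theorem 7.1]{GKKW}, such a choice has expected excess risk at most $1+\eps$ times that of the best candidate, plus $C(1+\ln|\mathcal G|)/n$. Applying this with labels and candidates multiplied by the indicator of $C_\omega$, we get
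\[
\E\int_{C_\omega}(\hat f_\omega-\fs)^2\,dP_X\le(1+2\eps)^4\Lambda^2\rho^2p_\omega+C\,\frac{1+\ln|\mathcal G|}n .
\]
Let $\hat f(x)$ be the average of $\hat f_\omega(x)$ over $\omega\in C_x$. Since $\int p_\omega\,d\omega=\area(B)$, Jensen's inequality and Fubini's theorem give
\[
\E\|\hat f-\fs\|_2^2\le(1+2\eps)^4\Lambda^2\rho^2+C\,\frac{1+\ln|\mathcal G|}{n\area(B)} .
\]
By Lemmas~\ref{lem:pack} and~\ref{lem:cover}, the last term is $\lessapprox\Delta\rho^{-(d-1)}/n=(1+\eps)^{-(d+1)}\rho^2$. It is therefore $o(\rho^2)$. \qed

\subsection{A transport inequality}
\begin{proposition}\label{prop:transport}
Fix $\gamma>\sqrt{e/(2\pi)}$. There are constants $b\ge1$ and $C$ such that, for all large $d$, there is a map $\Psi$ from $\Ball$ to a Hilbert space with the following properties.
\begin{itemize}
\item[(i)] $\|\Psi\|^2\le2$, $\Psi$ is $C\sqrt d$-Lipschitz, and $\langle\Psi(Ox),\Psi(Ox')\rangle=\langle\Psi(x),\Psi(x')\rangle$ for every orthogonal $O$.
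\item[(ii)] For every finitely supported signed measure $\mu$ on $\Ball$ and every $1$-Lipschitz $f$ with $f(0)=0$,
\[
\int f\,d\mu\le\frac\gamma b\,\|\mu\|_\TV+b^{d/2}\,\Big\|\int\Psi\,d\mu\Big\| .
\]
\end{itemize}
\end{proposition}

\subsubsection{Lemmata for the proof of Proposition~\ref{prop:transport}}
A \emph{density operator} is a PSD operator of trace one on a real $L^2$ space. For a density operator $D=\sum_k\alpha_k\,\phi_k\otimes\phi_k$ on $L^2(\R^q)$, define the matrices
\[
Q(D)=\sum_k\alpha_k\int zz^\top\phi_k^2,\qquad F(D)=4\sum_k\alpha_k\int\nabla\phi_k\nabla\phi_k^\top .
\]
Both are linear in $D$. For a symmetric $q\times q$ matrix $J\succ I$, let $G_J$ be the trace-one operator with integral kernel proportional to
\[
\exp\Big(-\tfrac18(z+z')^\top J^{-1}(z+z')-\tfrac18|z-z'|^2\Big).
\]
For $q=1$ and $J=u$, Mehler's formula shows that $G_u$ has the eigenfunctions of the oscillator $z^2/u-4\,d^2/dz^2$. Its eigenvalues form the geometric distribution with mean $(\sqrt u-1)/2$, whose entropy is
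\[
H(u)=\tfrac{\sqrt u+1}2\ln\tfrac{\sqrt u+1}2-\tfrac{\sqrt u-1}2\ln\tfrac{\sqrt u-1}2 .
\]
The function $H$ is increasing, $H(1)=0$, and $H(u)=\ln(e\sqrt u/2)+o(1)$ as $u\to\infty$. Diagonalizing $J$ gives the following standard facts for every $q$.
\begin{itemize}
\item $G_J$ is an injective density operator with $Q(G_J)=J$ and $F(G_J)=I$.
\item Its entropy is $-\tr(G_J\ln G_J)=\tr H(J)$.
\item $-\ln G_J=\text{const}+z^\top A_1z-\nabla^\top A_2\nabla$ for some matrices $A_1,A_2\succ0$.
\end{itemize}

Split off the first coordinate and, for $\sigma>0$, define
\[
J=\begin{pmatrix}a&h^\top\\h&J'\end{pmatrix},\qquad W=(J'^2-J')^{1/2},\qquad\bar J=J+\sigma^2e_1e_1^\top,
\]
\[
v=a-\tfrac12-h^\top W^{-1}h,\qquad\chi=\tr H(\bar J)-\tr H(J)\ge0.
\]
We have $v>\frac12$, because $W\succeq J'-I$ and $J\succ I$. The number $v$ will control the transport distance, and $\chi$ will control the constant $b$.

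\begin{lemma}[Choice of parameters]\label{lem:cheb}
There are $q$, $J$ and $\sigma$ such that $\frac{v}{2\sigma^2}e^{2\chi}<\gamma^2$.
\end{lemma}
\begin{proof}
As $\sigma\to\infty$, one eigenvalue of $\bar J$ is $(1+o(1))\sigma^2$ and the others tend to those of $J'$. Hence
\begin{equation}\label{eq:limit}
\frac{v}{2\sigma^2}e^{2\chi}\longrightarrow\frac{e^2v}8\exp\big(-2[\tr H(J)-\tr H(J')]\big).
\end{equation}
Let $\mathsf T$ be the symmetric tridiagonal $q\times q$ matrix with zero diagonal and off-diagonal entries $\frac1{\sqrt2},\frac12,\dots,\frac12$. Its eigenvalues are $\cos\frac{(j-1/2)\pi}q$, $1\le j\le q$. After deleting the first row and column, the eigenvalues are $\cos\frac{j\pi}q$, $1\le j<q$. For $M>1$ put
\[
J=I+\tfrac{M^2-1}2\,(I+\mathsf T),
\]
and let $q\to\infty$.

The function $\vartheta\mapsto H(1+\frac{M^2-1}2(1+\cos\vartheta))$ is $C^1$ on $[0,\pi]$. Comparing its midpoint and trapezoid sums gives
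\[
\tr H(J)-\tr H(J')\longrightarrow\tfrac12\big(H(1)+H(M^2)\big)=\tfrac12H(M^2).
\]
The spectral measure of $J'$ at $h$ has mass $(M^2-1)^2/8$. It converges weakly to the semicircle $\frac1\pi\sqrt{(u-1)(M^2-u)}\,du$ on $[1,M^2]$. Therefore
\[
\liminf h^\top W^{-1}h\ge\frac1\pi\int_1^{M^2}\sqrt{\frac{M^2-u}u}\,du\ge\frac{M^2}2-\frac{2M}\pi .
\]
Since $a-\frac12=M^2/2$, we get $\limsup v\le2M/\pi$. So the limit superior of the right side of \eqref{eq:limit} is at most $\frac{e^2M}{4\pi}e^{-H(M^2)}$. This tends to $\frac e{2\pi}$ as $M\to\infty$. Choose $M$, then $q$, then $\sigma$ sufficiently large.
\end{proof}

From now on $q,J,\sigma$ are fixed, independently of $d$. Let $G^{(t)}$ be $G_J$ translated by $te_1$. On $L^2((\R^q)^d)$, with variables $z=(z_1,\dots,z_d)$, define
\[
D_x=\bigotimes_{i=1}^dG^{(\sigma\sqrt d\,x_i)}\quad(x\in\Ball),\qquad D_\mu=\int D_x\,d\mu(x).
\]

\begin{lemma}[An exchangeable pair]\label{lem:pair}
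For every finitely supported probability measure $p$ on $\Ball$ there is an exchangeable pair $(X,Y)$ with marginals $p$ such that, for all real functions $\varphi,\varphi'$,
\begin{itemize}
\item[(i)] $\E\,\varphi(X)\varphi(Y)\ge0$;
\item[(ii)] $|\E\,\varphi(X)\varphi'(Y)|\le\|D_{\varphi p}\|_1\,\|\varphi'\|_\infty$;
\item[(iii)] $\E|X-Y|^2\le2v/\sigma^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The operator $D=D_p$ is injective and dominates each $p_xD_x$. So there are unique bounded $E_x\succeq0$ with $D^{1/2}E_xD^{1/2}=p_xD_x$, and they sum to the identity. The bilinear form
\[
[A,A']=\tr(D^{1/2}AD^{1/2}A')
\]
is symmetric and PSD on bounded self-adjoint operators. Define
\[
\Pr(X=x,\,Y=y)=[E_x,E_y]=p_x\tr(D_xE_y)\ge0 .
\]
This law is symmetric and has marginals $p$. With $E_\varphi=\sum_x\varphi(x)E_x$,
\[
\E\,\varphi(X)\varphi'(Y)=[E_\varphi,E_{\varphi'}]=\tr(D_{\varphi p}E_{\varphi'}),\qquad\|E_{\varphi'}\|_{\mathrm{op}}\le\|\varphi'\|_\infty .
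\]
This proves (i) and (ii).

For (iii), fix a coordinate $i$. Put $\varphi(x)=\sigma\sqrt d\,x_i$, $s=\E\varphi(X)^2$ and $J_s=J+se_1e_1^\top$. Let $\psi(z,z')$ be the integral kernel of $D^{1/2}$. It is symmetric, and $\iint\psi^2=1$. Put $z_\pm=(z_i\pm z_i')/\sqrt2$ and
\[
Q_\pm=\iint z_\pm z_\pm^\top\,\psi^2,\qquad F_\pm=4\iint\nabla_{z_\pm}\psi\,\nabla_{z_\pm}\psi^\top .
\]
Expand $\psi$ in the eigenbasis of $D$ and use the linearity of $Q$ and $F$. This shows that the four matrices are finite, with
\[
Q_++Q_-=2J_s,\qquad F_++F_-=2I .
\]

Integration by parts gives $2\iint\psi\,z_\pm\nabla_{z_\pm}\psi^\top=-I$. So the Gram matrix of the functions $(z_\pm\psi,\,2\nabla_{z_\pm}\psi)$ is $\big(\begin{smallmatrix}Q_\pm&-I\\-I&F_\pm\end{smallmatrix}\big)\succeq0$. Hence $F_\pm\succ0$ and $Q_\pm\succeq F_\pm^{-1}$. Write $F_-=I+\Gamma$ and $F_+=I-\Gamma$. Averaging the two inequalities gives $J_s\succeq(I-\Gamma^2)^{-1}$. Since $J_s^{-1}\succeq0\oplus J'^{-1}$,
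\[
\Gamma^2\preceq I-J_s^{-1}\preceq1\oplus(I-J'^{-1}).
\]
The square root is operator monotone, so $\Gamma\preceq|\Gamma|\preceq1\oplus(I-J'^{-1})^{1/2}$. It follows that
\[
Q_-\succeq(I+\Gamma)^{-1}\succeq\tfrac12\oplus(J'-W).
\]
For the vector $w=(1,-W^{-1}h)$, this gives $w^\top(J-Q_-)w\le v$.

Let $Z$ be multiplication by $w\cdot z_i$. Since $w_1=1$, we have $\tr(D_xZ)=\varphi(x)$, and so $[E_\varphi,Z]=s$. Also
\[
[Z,Z]=\iint(w\cdot z_i)(w\cdot z_i')\,\psi^2=w^\top(J_s-Q_-)w\le s+v .
\]
Positivity of the form gives $[E_\varphi,E_\varphi]\ge2[E_\varphi,Z]-[Z,Z]\ge s-v$. Although $Z$ is unbounded, this follows by truncating $w\cdot z_i$ and using dominated convergence. Thus
\[
\sigma^2d\;\E(X_i-Y_i)^2=2s-2[E_\varphi,E_\varphi]\le2v .
\]
Summing over $i$ proves (iii).
\end{proof}

For a signed measure $\mu$ on $\Ball$, put $\Xi(\mu)=\|D_\mu\|_1+\sum_{i=1}^d\|D_{x_i\mu}\|_1$.

\begin{lemma}[From the trace norm to a Hilbert norm]\label{lem:compress}
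Fix $\delta>0$. There is a map $\Psi$ satisfying Proposition~\ref{prop:transport}(i) such that
\[
\Xi(\mu)\le\frac C{\sqrt d}\,\|\mu\|_\TV+\sqrt{d+1}\;e^{d(\chi/2+\delta)}\Big\|\int\Psi\,d\mu\Big\| .
\]
\end{lemma}
\begin{proof}
Let $\mathsf L=-\ln G_{\bar J}^{\otimes d}$, and let $\Pi$ be its spectral projection onto $[0,d(\tr H(\bar J)+\delta)]$. Since $\tr e^{-\mathsf L}=1$, the rank of $\Pi$ is at most $e^{d(\tr H(\bar J)+\delta)}$.

Consider the spectral distribution of $\mathsf L$ under $D_x$. Both operators respect the tensor product, so this is the law of a sum of $d$ independent variables. Put $t_i=\sigma\sqrt d\,x_i$. The factors $G^{(t_i)}$ have $F=I$, and their matrices $Q$ average to $J+\sigma^2|x|^2e_1e_1^\top\preceq\bar J$. By the quadratic form of $-\ln G_{\bar J}$, the mean of the sum is therefore at most $d\tr H(\bar J)$.

Translation by $t_ie_1$ changes $-\ln G_{\bar J}$ by a constant plus $t_i$ times a linear function of $z_i$. All polynomial moments of $G_J$ are finite, so the $i$-th variable has fourth central moment at most $C(1+t_i^2)^2$. Since $\sum_i t_i^2\le\sigma^2d$, the sum has fourth central moment at most $Cd^2$. Markov's inequality gives $\tr((I-\Pi)D_x)\le C/d^2$. By Cauchy--Schwarz, $\|(I-\Pi)D_x\|_1\le C/d$.

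Let $D_x'$ be $D_x$ with all eigenvalues above $\beta=e^{-d(\tr H(J)-\delta)}$ replaced by zero. The same moment bound, applied to $-\ln D_0$ under $D_0$, gives $\|D_x-D_x'\|_1\le C/d^2$. Hence $\|D_x-\Pi D_x'\|_1\le C/d$. For any signed measure $\nu$ on $\Ball$, we conclude that
\[
\|D_\nu\|_1\le\frac Cd\|\nu\|_\TV+\sqrt{\operatorname{rank}\Pi}\,\|D'_\nu\|_\HS\le\frac Cd\|\nu\|_\TV+e^{d(\chi/2+\delta)}\beta^{-1/2}\|D_\nu'\|_\HS .
\]
Define $\Psi(x)=\beta^{-1/2}(D_x',x_1D_x',\dots,x_dD_x')$, with the Hilbert--Schmidt inner product. Sum the last display over $\nu=\mu,x_1\mu,\dots,x_d\mu$ and use $\sum_i|x_i|\le\sqrt d$. This gives the bound on $\Xi$.

It remains to check property (i). First, $\|D_x'\|_\HS^2\le\beta$. Next, write $D_x'=U_xD_0'U_x^*$, where $U_x$ is the translation operator. Since $F(G_J)=I$,
\[
\|D_x'-D_{x'}'\|_\HS\le2\beta^{1/2}\,\|(U_{x-x'}-I)D_0^{1/2}\|_\HS\le\beta^{1/2}\sigma\sqrt d\,|x-x'| .
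\]
Finally, an orthogonal $O$ acts on $(\R^q)^d$ by $z_i\mapsto\sum_jO_{ij}z_j$. This action preserves the integral kernel of $D_0$. So it conjugates $D_x$ to $D_{Ox}$ and $D_x'$ to $D_{Ox}'$, which gives the invariance.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:transport}}
By Lemma~\ref{lem:cheb}, we can fix $\delta>0$ so that $b=e^{\chi+3\delta}$ satisfies $\sqrt{v/(2\sigma^2)}<\gamma/b$. Take $\Psi$ from Lemma~\ref{lem:compress}. By homogeneity, assume that $p=|\mu|$ is a probability measure. Let $(X,Y)$ be the pair from Lemma~\ref{lem:pair}, and let $s_X,s_Y$ be the signs of $\mu$ at $X,Y$. Write $\Xi=\Xi(\mu)$.

Exchangeability, $|f|\le1$ and Lemma~\ref{lem:pair}(ii) give
\[
\int f\,d\mu=\tfrac12\E\big[(f(X)-f(Y))(s_X-s_Y)\big]+\E[f(X)s_Y]\le\E\big[|X-Y|\,\mathbf 1_{s_X\ne s_Y}\big]+\Xi .
\]
Now $\mathbf 1_{s_X\ne s_Y}=(1-s_Xs_Y)/2$. So $\Pr(s_X\ne s_Y)\le\frac12$ by Lemma~\ref{lem:pair}(i). By parts (ii) and (iii),
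\[
\E\big[|X-Y|^2\,\mathbf 1_{s_X\ne s_Y}\big]=\tfrac12\E|X-Y|^2-\E\big[|X|^2s_Xs_Y\big]+\sum_i\E[X_is_X\,Y_is_Y]\le\frac v{\sigma^2}+\Xi .
\]
The Cauchy--Schwarz inequality yields
\[
\int f\,d\mu\le\sqrt{\frac v{2\sigma^2}+\frac\Xi2}+\Xi\le\sqrt{\frac v{2\sigma^2}}+C\,\Xi .
\]
Insert Lemma~\ref{lem:compress} and take $d$ large. \qed

\subsection{Proof of Theorem~\ref{thm:approx} (approximation)}
Fix $\gamma>\sqrt{e/(2\pi)}$ and $\eps>0$, and take $b,\Psi$ from Proposition~\ref{prop:transport}. Put $r=(1+\eps)R^{-1/(d-2)}$ and $B=br$, so that $B\to0$. Define
\[
k(x,\omega)=\Big(1-\frac{|x-\omega|}B\Big)_+,\qquad Z=\int k(x,\omega)\,d\omega,\qquad\bar f(x)=\frac1Z\int k(x,\omega)f(\omega)\,d\omega .
\]
Since $\area(B)\ge Z\ge\area((1-1/d)B)/d$, we have $Z\approx B^{d-1}$.

\paragraph{The smooth part.}
Let $k_\ell$ be the eigenvalue of the integral operator $k$ on harmonics of degree $\ell$. The PSD kernel $\int k(x,\omega)k(x',\omega)\,d\omega$ has coefficients $N_\ell k_\ell^2$, whose sum is at most $\area(B)$. Lemma~\ref{lem:spread} with $j=0$ gives $N_\ell k_\ell^2\le2B\area(B)$. By Lemma~\ref{lem:ntk},
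\[
\|\bar f\|_\sH^2\le\frac{CB\area(B)}{Z^2}\int(f^2+|\nabla f|^2)\,d\omega\lessapprox B^{-(d-2)}\le r^{-(d-2)} .
\]

\paragraph{The remainder.}
Let $\mu$ be a finitely supported signed measure on $\Sp$. Then
\[
\int(f-\bar f)\,d\mu=\frac1Z\iint(f(x)-f(\omega))\,k(x,\omega)\,d\mu(x)\,d\omega .
\]
Extend $f$ to a $\Lambda$-Lipschitz function on $\R^d$. For each $\omega$, apply Proposition~\ref{prop:transport} to the measure $k(\cdot,\omega)\mu$ in the coordinates $(x-\omega)/B$. Integrating over $\omega$ and using Cauchy--Schwarz, we get
\begin{equation}\label{eq:remainder}
\int(f-\bar f)\,d\mu\le\Lambda\gamma r\,\|\mu\|_\TV+\frac{\Lambda Bb^{d/2}}Z\,\|\mu\|_\Phi ,
\end{equation}
where
\[
\Phi(x\cdot x')=\int\Big\langle\Theta\Big(\frac{x-\omega}B\Big),\Theta\Big(\frac{x'-\omega}B\Big)\Big\rangle\,d\omega,\qquad\Theta(x)=(1-|x|)_+\Psi(x).
\]

By Proposition~\ref{prop:transport}(i), the kernel $\Phi$ is rotation-invariant, and $\Theta$, extended by zero, is $C\sqrt d$-Lipschitz on $\R^d$. Thus $\Phi$ is PSD, vanishes for $|x-x'|\ge2B$, and satisfies
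\[
\Phi(1)\le2\area(B),\qquad\Phi(1)-\Phi(x\cdot x')\le Cd\,\area(B)B^{-2}|x-x'|^2 .
\]
Let $x'\to x$. Fatou's lemma and $P_\ell'(1)=\lambda_\ell/(d-1)$ give $\sum_\ell(1+\lambda_\ell)\Phi_\ell\le Cd^2\area(B)B^{-2}$. Lemma~\ref{lem:spread} with $j=1$ and Lemma~\ref{lem:ntk} then give
\[
\Phi_\ell\le Cd^2\area(B)B^{-1}\kappa_\ell\qquad\text{for all }\ell .
\]
So the square of the last term in \eqref{eq:remainder} is $\lessapprox b^dB^{-(d-2)}\|\mu\|_\kappa^2\approx r^{-(d-2)}\|\mu\|_\kappa^2$.

\paragraph{Duality.}
We have $\int\bar f\,d\mu\le\|\bar f\|_\sH\|\mu\|_\kappa$ and $r^{-(d-2)}=(1+\eps)^{-(d-2)}R$. Hence, eventually,
\[
\int f\,d\mu\le\Lambda\gamma r\,\|\mu\|_\TV+\sqrt R\,\|\mu\|_\kappa .
\]
By weak approximation this extends to all finite signed measures. By the Hahn--Banach theorem, the uniform distance from $f$ to the compact convex set $\{g:\|g\|_\sH^2\le R\}$ equals
\[
\sup_{\|\mu\|_\TV\le1}\Big(\int f\,d\mu-\sqrt R\,\|\mu\|_\kappa\Big)\le\Lambda\gamma r .
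\]
Since $\gamma$ and $\eps$ were arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:gd} (risk of GD)}
Write $K_x=\kappa(x\cdot\,)\in\sH$. Kernel GD is the sequence
\[
f^\kappa_0=0,\qquad f_{t+1}^\kappa=f_t^\kappa+\frac1n\sum_i\big(y_i-f_t^\kappa(x_i)\big)K_{x_i}.
\]
Its residuals have root mean square at most $1$, so $\|f_t^\kappa\|_\infty\le t$. The next lemma is a coupling result of the kind used in \cite{KS}. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:width}
If $d,T\le n$, $m\ge n^8$ and $n$ is large, then $\E\|f_T-f_T^\kappa\|_2^2\le C/n$.
\end{lemma}

Put $r=n^{-1/(d+1)}$, so that $T=\lceil d^{-2}r^{-d}\rceil$. Since $1/n=o(r^2)$, it suffices to study $f_T^\kappa$. Theorem~\ref{thm:approx} with $R=d^{-3}r^{-(d-2)}$ gives a decomposition $\fs=g+\phi$ with
\[
\|g\|_\sH^2/T\le r^2/d,\qquad\|\phi\|_\infty\le\big(\sqrt{e/(2\pi)}+o(1)\big)\Lambda r .
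\]

\paragraph{Covariance operators.}
Let $\Sigma=\E\,K_x\otimes K_x$, and let $\hat\Sigma$ be its empirical version. Put $\Sigma_T=\Sigma+I/T$ and $\sN=\tr(\Sigma\Sigma_T^{-1})$. For $u\in\sH$ we have $\|u\|_2\le\|\Sigma_T^{1/2}u\|_\sH$.

A maximal $8r$-separated subset of $\Sp$ has at most $1/\area(4r)\le(2r)^{-(d-1)}$ points. Let $\Pi$ project onto the span of their kernel sections. By Lemma~\ref{lem:ntk}, $\|(I-\Pi)K_x\|_\sH^2\le Cr$ for all $x$. Therefore
\[
\sN\le\operatorname{rank}\Pi+T\tr\big(\Sigma(I-\Pi)\big)\le(2r)^{-(d-1)}+CTr=o(nr^2).
\]

We use the operator Bernstein inequality \cite{Minsker}. For centered i.i.d.\ self-adjoint $Y_i$ with $\|Y_i\|\le U$, $\E Y_i^2\preceq V$ and $\|V\|\le U$, it gives
\[
\Pr\Big(\Big\|\frac1n\sum_iY_i\Big\|>\frac12\Big)\le C\,\frac{\tr V}{\|V\|}\,e^{-cn/U}.
\]
Apply it to $Y_i=\Sigma_T^{-1/2}(K_{x_i}\otimes K_{x_i}-\Sigma)\Sigma_T^{-1/2}$, with $U=T$ and $V=T\Sigma\Sigma_T^{-1}$. Lemma~\ref{lem:ntk} gives $\|\Sigma\|\ge\frac16$, so $\tr V/\|V\|\le7\sN\le7T$. Also $n/(T\ln n)\to\infty$. Hence $\Sigma_T\preceq2(\hat\Sigma+I/T)$ outside an event of probability at most $n^{-4}$. That event contributes $O(n^{-2})$ to the risk. On its complement, for every polynomial $\pi$,
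\begin{equation}\label{eq:filter}
\|\Sigma_T^{1/2}\pi(\hat\Sigma)\Sigma_T^{1/2}\|\le2\sup_{0\le s\le1}(s+1/T)\,|\pi(s)| .
\end{equation}

Kernel GD is linear in the labels $y_i=g(x_i)+\varepsilon_i+\phi(x_i)$, where $\varepsilon_i$ is the noise. We treat the three parts separately, on the event where \eqref{eq:filter} holds.

\paragraph{The part $g$.}
The error is $-(I-\hat\Sigma)^Tg$. By \eqref{eq:filter} with $\pi(s)=(1-s)^{2T}$, its squared $L^2$ norm is at most $4\|g\|_\sH^2/T=o(r^2)$.

\paragraph{The noise.}
The output is $\sum_{j<T}(I-\hat\Sigma)^j\xi$, where $\xi=\frac1n\sum_i\varepsilon_iK_{x_i}$. By \eqref{eq:filter}, its $L^2$ norm is at most $4\|\Sigma_T^{-1/2}\xi\|_\sH$. The second moment of this bound is at most $16\sN/n=o(r^2)$.

\paragraph{The part $\phi$.}
Here the leading constant must be kept. Let $\hat\phi_t$ be the iterates on the labels $\phi(x_i)$. Define the population iterates by $\phi_0=0$ and $\phi_{t+1}=\phi_t+\E[(\phi-\phi_t)(x)K_x]$. The integral operator of $\kappa$ on $L^2(P_X)$ lies between $0$ and $I$, so $\|\phi-\phi_t\|_2\le\|\phi\|_2$ for all $t$. Subtracting the two recursions gives
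\[
\hat\phi_T-\phi_T=\sum_{t<T}(I-\hat\Sigma)^{T-1-t}\zeta_t,\qquad
\zeta_t=\frac1n\sum_i(\phi-\phi_t)(x_i)K_{x_i}-\E\big[(\phi-\phi_t)(x)K_x\big].
\]
Since $\phi_t$ is deterministic, $\E\|\Sigma_T^{-1/2}\zeta_t\|_\sH^2\le T\|\phi\|_2^2/n$. By \eqref{eq:filter},
\[
\|\hat\phi_T-\phi_T\|_2\le\sum_{t<T}\frac4{T-t}\,\|\Sigma_T^{-1/2}\zeta_t\|_\sH .
\]
The root mean square of the right side is at most
\[
4\ln(eT)\sqrt{T/n}\,\|\phi\|_2\le C\sqrt r\ln(1/r)\,\|\phi\|_2=o(r).
\]

Adding the three parts and using Lemma~\ref{lem:width}, we obtain
\[
\big(\E\|f_T-\fs\|_2^2\big)^{1/2}\le\|\phi\|_\infty+o(r)\le\big(\sqrt{e/(2\pi)}+o(1)\big)\Lambda r,
\]
which is the claim. \qed

\begin{thebibliography}{99}\small
\bibitem{ACHLT} N. Afkhami-Jeddi, H. Cohn, T. Hartman, D. de Laat, A. Tajdini. High-dimensional sphere packing and the modular bootstrap. \emph{JHEP}, 2020.
\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
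\bibitem{AG} O. Alrabiah, V. Guruswami. Binary code rate bounds via classical--quantum channels. Preprint, 2026.
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR} 18, 2017.
\bibitem{BL} P. Bartlett, P. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. \emph{JCSS} 56, 1998.
\bibitem{BK} P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\bibitem{CE} H. Cohn, N. Elkies. New upper bounds on sphere packings I. \emph{Ann. of Math.} 157, 2003.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HW} P. Hausladen, W. Wootters. A `pretty good' measurement for distinguishing quantum states. \emph{J. Modern Optics} 41, 1994.
\bibitem{KL} G. Kabatiansky, V. Levenshtein. Bounds for packings on a sphere and in space. \emph{Probl. Inf. Transm.} 14, 1978.
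\bibitem{KS} I. Kuzborskij, Cs. Szepesv\'ari. Learning Lipschitz functions by GD-trained shallow overparameterized ReLU neural networks. arXiv:2212.13848.
\bibitem{LYCL} Y. Li, Z. Yu, G. Chen, Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. arXiv:2305.02657.
\bibitem{LZDL} W. Lu, H. Zhang, J. Ding, Q. Lin. On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.
\bibitem{Minsker} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.
\bibitem{NM} M. Nguyen, N. M\"ucke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044.
\bibitem{OAI} OpenAI. Ten advances in mathematics and theoretical computer science, chapters on sphere packing and on codes. Preprint, 2026.
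\bibitem{Homega} Uniform approximation and widths of the classes $H^\omega$ on the sphere. arXiv:2612.43836.
\bibitem{Winter} A. Winter. Coding theorem and strong converse for quantum channels. \emph{IEEE Trans. Inf. Theory} 45, 1999.
\bibitem{YL} Y. Yang, P. Li. Gradient descent finds over-parameterized neural networks with sharp generalization for nonparametric regression. arXiv:2411.02904.
\bibitem{ZWLYZ} J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764.
\end{thebibliography}

\appendix
\section{Minor proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:width}]
Condition on the sample and on a test point $x_0$. Let $r_t=(y_i-f_t(x_i))_{i=1}^n$, let $r_t^\kappa$ be the residual of kernel GD, and let $\|\cdot\|_n$ denote the root mean square over the sample. We have $f_0=0$ and
\[
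f_{t+1}(x_j)-f_t(x_j)=\frac1n\sum_{i=1}^n\mathsf K_t(j,i)\,r_{t,i}\qquad(0\le j\le n),
\]
where
\[
\mathsf K_t(j,i)=\frac{\bar x_j\cdot\bar x_i}m\sum_k\mathbf 1\{w_{t,k}\cdot\bar x_i>0\}\int_0^1\mathbf 1\big\{((1-s)w_{t,k}+sw_{t+1,k})\cdot\bar x_j>0\big\}\,ds .
\]

Put $\delta=2nm^{-1/2}\ln m$. By Hoeffding's inequality, with probability at least $1-m^{-10}$, the following hold for all $0\le i,j\le n$:
\begin{itemize}
\item at most $2\delta m$ neurons have $|w_{0,k}\cdot\bar x_j|\le\delta$;
\item the entry $\mathsf K_t(j,i)$, with all weights frozen at initialization, is within $\delta$ of $\kappa(x_j\cdot x_i)$.
\end{itemize}

Work on this event, and suppose $\|r_s\|_n\le2$ for all $s\le t<T$. Then up to step $t+1$ each neuron has moved by at most $2n/\sqrt m\le\delta$. Hence $|\mathsf K_t(j,i)-\kappa(x_j\cdot x_i)|\le5\delta$. The kernel update is a contraction on residuals, so
\[
\|r_{t+1}-r_{t+1}^\kappa\|_n\le\|r_t-r_t^\kappa\|_n+10\delta .
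\]
Since $10\delta n\le1$ and $\|r_{t+1}^\kappa\|_n\le1$, the bound $\|r_s\|_n\le2$ propagates by induction. At $x_0$, step $t$ adds at most $10\delta(t+1)$ to the difference between the two predictors. Therefore
\[
|f_T(x_0)-f_T^\kappa(x_0)|\le10\delta n^2\le C\ln n/n .
\]

On the complementary event we use $\nabla f_\theta(x)\cdot\theta=f_\theta(x)$ and $|\nabla f_\theta(x)|\le1$. These give
\[
|\theta_{t+1}|^2\le|\theta_t|^2+2\langle r_t,f_t\rangle_n+\|r_t\|_n^2=|\theta_t|^2+\|y\|_n^2-\|f_t\|_n^2\le|\theta_t|^2+1 .
\]
So $f_T(x_0)^2\le|\theta_0|^2+T$, while $|f_T^\kappa(x_0)|\le T$. By Cauchy--Schwarz, this event contributes at most $C(md+n^2)m^{-5}$ to the expected squared difference.
\end{proof}

\end{document}
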